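# One Adjacency Suffices: Bridge-Free Weisfeiler-Lehman Tests on Combinatorial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Combinatorial Complex Weisfeiler-Lehman (CCWL) test refines colors through four neighborhoods. Its reduction theorem keeps two, lower and upper adjacency, and tags each message with the color of the cell that bridges the two neighbors. It assumes rank-adjacent incidences and no free faces. We prove that, once adjacency may join cells of different ranks, either neighborhood alone attains the full power. No bridge colors are needed, and the result holds on every combinatorial complex. If the number of bridges is also discarded, the test becomes ordinary color refinement on one simple graph. For intersection-closed complexes with any prescribed family of cell shapes, we show that the lower test retains full power exactly when a Möbius function has no zero on proper faces. Simulating one round in dimension $d$ takes $2^d$ rounds, which is optimal for lower adjacency. On simplicial complexes $2d$ rounds of lower adjacency suffice.

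## 1. Introduction

Combinatorial complexes (CCs) describe graphs, hypergraphs, simplicial complexes and cell complexes as ranked families of sets (Hajij et al., 2022). Networks on them pass messages along boundaries, co-boundaries, lower adjacencies and upper adjacencies. Their expressive power is measured by variants of the Weisfeiler-Lehman (WL) test.

The CCWL paper (Anonymous, 2026) asks for a minimal rule that preserves this power. Its Theorem 4.8 states that lower and upper adjacency together match all four neighborhoods. The argument depends on *bridge colors*. Each message carries the color of a common face or coface, so the boundary and co-boundary can be read off by projection. The network layer displayed in that paper, however, sends no bridge colors.

We show that the bridge colors, one of the two adjacencies, and both assumptions on the complex can be removed together. We call two cells of any ranks lower adjacent if they have a common face, which may be one of the two. A cell then hears from its faces and cofaces, but they are mixed, unmarked, with all the other cells that touch it. The question is whether refinement can separate them again.

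**Contributions:**

- **(Sufficiency)** On every CC, one adjacency without bridge colors matches all four neighborhoods taken between all pairs of ranks (Theorem 4.3).
- **(Characterization)** When multiplicities are also dropped, full power is equivalent to the non-vanishing of Möbius weights (Theorems 4.4 and 4.5). On polytopal complexes, plain 1-WL on the intersection graph of the cells suffices, even without rank labels (Corollary 4.6).
- **(Optimality)** Crossing ranks cannot be avoided (Proposition 6.1), and the factor $2^d$ in depth cannot be lowered (Theorem 6.2).

The saving is in the information that a message carries. We do not claim fewer messages.

## 2. Related Works

**Reduced Refinement Rules.** Table 1 lists the closest reductions. Each retains two of the four neighborhood types. Baris (2026) pools boundary and co-boundary into the Hasse graph and proves a tight factor of two in depth. In all of these rules, incidences are supplied explicitly, either as neighbors or as bridges. Here they must be computed.

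*Table 1.* Reductions of the four-neighborhood rule.

| Work | Retained types | Bridge colors | Domain |
|---|---|---|---|
| Bodnar et al. (2021a;b) | $\mathcal B,\mathcal N_\uparrow$ | yes | cell and simplicial complexes |
| Choi et al. (2026) | $\mathcal B,\mathcal N_\uparrow$ | yes | graded posets, under conditions |
| Vialle et al. (2026) | $\mathcal B,\mathcal C$ | no | cell complexes |
| Baris (2026) | $\mathcal B,\mathcal C$ | no | graded posets |
| Anonymous (2026) | $\mathcal N_\downarrow,\mathcal N_\uparrow$ | yes | rank-adjacent CCs, no free faces |
| Theorem 4.3 | $\mathcal N_\downarrow$ or $\mathcal N_\uparrow$, across ranks | no | all CCs |

**Expressive Power on Combinatorial Complexes.** Eitan et al. (2025) study neighborhoods indexed by arbitrary pairs of ranks. Akbari et al. (2026) give logical characterizations of higher-order CCWL. Jogl et al. (2023) simulate cellular refinement on graphs that encode the incidences.

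**Borrowed Techniques.** The factorization of a meet matrix through the Möbius function is due to Wilf (1968) and Lindström (1969). We show that color refinement can carry out this factorization. The counterexamples combine a version of the basic construction for reflection groups (Davis, 2008) with a parity twist in the style of Cai et al. (1992). The depth lower bound uses the elimination order of nested dissection (George, 1973).

## 3. Preliminaries

**Definition 3.1 (Combinatorial Complex).** A CC is a family of nonempty subsets of a finite set, called cells, with a rank function into $\mathbb Z_{\ge0}$ that is monotone under inclusion. Every singleton is a cell of rank $0$, called a vertex. Write $\delta<\sigma$ if $\delta\subset\sigma$ and $\operatorname{rk}\delta<\operatorname{rk}\sigma$. The *closed cell* of $\sigma$ is $\{\delta:\delta\le\sigma\}$, and its *star* is $\{\tau:\tau\ge\sigma\}$.

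Cells may carry input labels. Throughout, $d\ge1$ is an upper bound on the ranks.

**Definition 3.2 (Intersection-Closed).** A CC is *$\cap$-closed* if proper inclusion strictly increases rank and every nonempty intersection of two cells is a cell. It is *weakly $\cap$-closed* if the second condition is required only for cells of different ranks.

Simplicial and polytopal complexes are $\cap$-closed. The ring lifting of a graph, which adds induced cycles as 2-cells, is weakly $\cap$-closed.

**Definition 3.3 (Möbius Weights).** The integers $m_\downarrow$ and $m_\uparrow$ are defined recursively by
$$\sum_{\eta\le\sigma}m_\downarrow(\eta)=1,\qquad \sum_{\eta\ge\sigma}m_\uparrow(\eta)=1\qquad\text{for every cell }\sigma .$$

These are the values $-\mu(\hat0,\sigma)$ and $-\mu(\sigma,\hat1)$ of the Möbius function after a bottom and a top are adjoined. By Hall's theorem (Stanley, 2012, §3.8), $m_\downarrow(\sigma)=1-\chi(\partial\sigma)=(-1)^{\operatorname{rk}\sigma}$ in a regular cell complex. In a simplicial complex, $m_\uparrow(\sigma)=1-\chi(\operatorname{lk}\sigma)$.

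## 4. Bridge-Free Weisfeiler Lehman

The benchmark uses all four neighborhoods between every two ranks.

**Definition 4.1 (Full Test).** The color $a^0$ of a cell consists of its rank and label. The color $a^{t+1}$ injectively encodes $a^t$ and the following multisets, for all $r<s$. Here $\delta,\varepsilon$ have rank $r$ and $\sigma,\tau$ have rank $s$.

1. Boundary of $\sigma$: $\{\!\{a^t(\delta):\delta<\sigma\}\!\}$.
2. Co-boundary of $\delta$: $\{\!\{a^t(\sigma):\sigma>\delta\}\!\}$.
3. Lower adjacency of $\sigma$: $\{\!\{(a^t(\tau),a^t(\delta)):\delta<\sigma,\ \delta<\tau,\ \tau\ne\sigma\}\!\}$.
4. Upper adjacency of $\delta$: $\{\!\{(a^t(\varepsilon),a^t(\sigma)):\delta<\sigma,\ \varepsilon<\sigma,\ \varepsilon\ne\delta\}\!\}$.

CCWL is the restriction to $s=r+1$, so the full test refines it.

**Definition 4.2 (Bridge-Free Tests).** Given a matrix $K$ of nonnegative integers, put $c^0=a^0$ and
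$$c^{t+1}(\sigma)=\mathrm{HASH}\big(c^t(\sigma),\{\!\{c^t(\tau)\text{ repeated }K(\sigma,\tau)\text{ times}:\tau\ne\sigma\}\!\}\big),$$
with HASH injective. The *counted lower test* uses $K(\sigma,\tau)=|\{\eta:\eta\le\sigma,\ \eta\le\tau\}|$. The *counted upper test* uses the number of common upper bounds. The *simple* tests replace $K$ by $\min(K,1)$.

Two complexes are compared by running a test on their disjoint union. They are distinguished if their color histograms differ in some round. Tests with the same stable partition therefore distinguish the same pairs.

**Theorem 4.3.** *On every combinatorial complex, the counted lower test and the counted upper test each have the same stable partition as the full test. For either one, $c^{2^dt}$ refines $a^t$ for all $t$.*

Without multiplicities, the topology of the cells matters.

**Theorem 4.4.** *Let $X$ be $\cap$-closed.*

1. *If $m_\downarrow\ne0$ on every non-maximal cell, the simple lower test has the same stable partition as the full test.*
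2. *If $m_\uparrow\ne0$ on every cell of positive rank, so does the simple upper test.*

*In both cases $c^{2^dt+2^{d-1}-1}$ refines $a^t$. In case 1, this refinement also holds for weakly $\cap$-closed complexes.*

Case 1 covers all polytopal complexes, with or without free faces, and its refinement statement covers all ring liftings. Case 2 covers triangulated closed manifolds. In dimension two, its hypothesis says exactly that no 1-cell lies in a unique 2-cell.

Neither Möbius condition can be weakened. Let $\mathcal Y$ be any family of $\cap$-closed complexes. Let $\mathcal Y_\downarrow$ consist of all labelled $\cap$-closed complexes whose closed cells are isomorphic, as ranked posets, to closed cells occurring in $\mathcal Y$. Define $\mathcal Y_\uparrow$ likewise with stars.

**Theorem 4.5.** *The simple lower test is as powerful as the full test on $\mathcal Y_\downarrow$ if and only if $m_\downarrow\neq0$ on all non-maximal cells of all members of $\mathcal Y$. The simple upper test is as powerful as the full test on $\mathcal Y_\uparrow$ if and only if $m_\uparrow\ne0$ on all their cells of positive rank.*

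The *intersection graph* of a complex has the cells as nodes and joins two cells that share a vertex.

**Corollary 4.6.** *Let $X$ satisfy Theorem 4.4(1), and suppose that the rank of each cell is the length of a longest chain ending in it. Then 1-WL on the intersection graph, started from the input labels alone, has the same stable partition as the full test.*

**Proposition 4.7.** *On simplicial complexes, $c^{2dt}$ refines $a^t$ for both lower tests. Their stable partition is exactly that of CCWL.*

**Remark.** On weakly $\cap$-closed complexes the simple lower test can exceed the full test. Form a cyclic necklace of filled squares, each attached to its neighbors at two opposite corners. Compare one necklace of four squares with two necklaces of two squares. Both have 4 shared vertices, 8 other vertices, 16 edges and 4 squares. The incidence numbers between these classes are constant and agree, so the full test fails. Yet a square meets two other squares in the first complex and only one in the second.

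The proofs are in Appendix A.

## 5. Combinatorial Complex Neural Networks

The CCIN layer of Anonymous (2026, Eqs. 6 and 35) uses messages $\psi(h_\sigma,h_\tau)$ with no bridge argument. By Proposition 6.1 below, such a layer cannot reach CCWL through same-rank adjacencies. Across ranks, the following special case already does:
$$h^{l+1}_\sigma=\phi^l\Big((1+\epsilon^l)h^l_\sigma+\sum_{\tau\ne\sigma}K(\sigma,\tau)\,h^l_\tau\Big).$$

This is a GIN layer. For multisets of bounded size over a countable alphabet, the input encoding and the parameters can be chosen so that every layer is injective in the old state and the neighbor multiset (Xu et al., 2019). The features $h^l$ then determine $c^l$. Hence, on complexes of bounded size, $2^dt$ layers with either counted kernel separate everything that $t$ rounds of CCWL separate.

## 6. Ablation Study

Theorem 4.3 lets adjacency cross ranks and uses more rounds. Both are necessary.

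**Ablation of Cross-Rank Messages.**

**Proposition 6.1.** *With the same-rank adjacencies of CCWL, each of the following rules is strictly weaker than CCWL on labelled polyhedral 2-spheres: upper adjacency with bridge colors; lower adjacency with bridge colors; both adjacencies without bridge colors.*

**Ablation of Depth.**

**Theorem 6.2.** *Fix $d,t\ge1$ and one of the two lower tests. There is a labelled $\cap$-closed complex of dimension $d$, with $m_\downarrow$ nowhere zero, containing two cells that CCWL separates by round $t$ and that the lower test does not separate before round $2^dt$.*

The bound of Theorem 4.3 is therefore exact for the counted lower test. The proofs are in Appendix B.

## 7. Conclusion

One adjacency, taken across ranks and without bridge colors, has the power of all four neighborhoods on every combinatorial complex. Its unweighted version keeps that power precisely under a Möbius condition. We have not determined whether the factor $2d$ for simplicial complexes is optimal, or what the optimal factor is for polytopal complexes.

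## References

- Akbari, A., Souza, A. H., Garg, V. The logical expressiveness of topological neural networks. arXiv:2604.19212, 2026.
- Anonymous. Weisfeiler Lehman test on combinatorial complexes: Generalized expressive power of topological neural networks. Manuscript, 2026.
- Baris, N. Hasse refinement and message-passing depth for sheaf-inspired learning. arXiv:2611.34968, 2026.
- Bodnar, C., et al. Weisfeiler and Lehman go cellular: CW networks. NeurIPS, 2021a.
- Bodnar, C., et al. Weisfeiler and Lehman go topological: Message passing simplicial networks. ICML, 2021b.
- Cai, J.-Y., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
- Choi, S., Kim, G., Yun, S.-Y. Weisfeiler and Lehman go categorical. arXiv:2602.06787, 2026.
- Davis, M. W. *The Geometry and Topology of Coxeter Groups*. Princeton, 2008.
- Eitan, Y., et al. Topological blindspots. ICLR, 2025.
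- George, A. Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. 10, 1973.
- Hajij, M., et al. Topological deep learning: Going beyond graph data. Preprint, 2022.
- Jogl, F., Thiessen, M., Gärtner, T. Expressivity-preserving GNN simulation. NeurIPS, 2023.
- Lindström, B. Determinants on semilattices. Proc. AMS 20, 1969.
- Stanley, R. P. *Enumerative Combinatorics*, Vol. 1, 2nd ed. Cambridge, 2012.
- Vialle, A., Einizade, A., Malliaros, F. D., Giraldo, J. H. Scaling higher-order graph learning with maximal clique complexes. arXiv:2605.31373, 2026.
- Wilf, H. S. Hadamard determinants, Möbius functions, and the chromatic number of a graph. Bull. AMS 74, 1968.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? ICLR, 2019.

## A. Proofs for Section 4

### A.1. Ranked Posets

All the tests make sense on a finite poset with a strictly increasing rank function into $\{0,\dots,d\}$. Reversing the order and replacing $\operatorname{rk}$ by $d-\operatorname{rk}$ exchanges the lower and upper tests and preserves the full test. We call this *duality*.

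A poset *has meets* if any two elements with a common lower bound have a greatest one. In that case every nonempty set with an upper bound has a least one, its join, namely the meet of all its upper bounds. So having meets is a self-dual property. Every $\cap$-closed complex has it.

A coloring is *stable* for a test if cells of equal color receive equal multisets. By induction, a stable coloring that refines the initial coloring refines every round.

**Lemma A.1.** *Let a ranked poset have meets, and let all its minimal elements have rank $0$. Write $V(\sigma)$ for the set of minimal elements below $\sigma$. If $\rho<\sigma$ implies $V(\rho)\ne V(\sigma)$, then $\sigma\mapsto V(\sigma)$ is an isomorphism onto a $\cap$-closed complex.*

*Proof.* If $V(\sigma)\cap V(\tau)$ is nonempty, it equals $V(\sigma\wedge\tau)$. If $V(\sigma)\subseteq V(\tau)$, then $V(\sigma\wedge\tau)=V(\sigma)$. This forces $\sigma\wedge\tau=\sigma$, that is, $\sigma\le\tau$. ∎

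### A.2. Recovering Incidences

Let $Z(\delta,\sigma)=1$ if $\delta\le\sigma$, and $0$ otherwise. For a matrix $M$, let $M_{rs}$ keep the entries with row of rank $r$ and column of rank $s$, and set all others to zero.

Put $w=1$ for the counted lower test and $w=m_\downarrow$ for the simple one. Let $W=\operatorname{diag}(w)$. Then
$$K(\sigma,\tau)=\sum_{\eta\le\sigma,\ \eta\le\tau}w(\eta),\qquad\text{that is,}\qquad K=Z^{\mathsf T}WZ.\tag{1}$$
For the counted test this is the definition. For the simple test on a poset with meets, the sum is either empty or runs over $\eta\le\sigma\wedge\tau$, where it equals $1$. On a weakly $\cap$-closed complex, (1) still holds for cells of different ranks.

Let $F_t$ be the space of real functions that are constant on the classes of $c^t$. These spaces increase with $t$, are closed under pointwise operations, and contain the indicators of ranks. Say that $M$ has *cost $T$ from time $t_0$* if $MF_t\subseteq F_{t+T}$ for all $t\ge t_0$.

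Costs add under products, and a linear combination costs at most the maximum cost of its terms. A diagonal matrix with diagonal in $F_{t_0}$ has cost $0$. By Definition 4.2, each $K_{rs}$ with $r\ne s$ has cost $1$.

**Lemma A.2.** *Suppose that (1) holds for cells of different ranks and that $w\ne0$ on non-maximal cells. Suppose also that the restriction of $w$ to ranks at most $r$ lies in $F_{t_0}$. Then $Z_{rs}$ and $Z_{rs}^{\mathsf T}$ have cost $2^r$ from time $t_0$, for every $s>r$.*

*Proof.* Sorting (1) by the rank of $\eta$ gives
$$K_{rs}=W_{rr}Z_{rs}+\sum_{j<r}Z_{jr}^{\mathsf T}W_{jj}Z_{js}.$$
Let $W^+_{rr}$ invert the nonzero entries of $W_{rr}$. A cell with $w=0$ is maximal, so its row in $Z_{rs}$ vanishes. Hence
$$Z_{rs}=W^+_{rr}\Big(K_{rs}-\sum_{j<r}Z_{jr}^{\mathsf T}W_{jj}Z_{js}\Big).\tag{2}$$
For $r=0$ the cost is $1$. For $r>0$, induction bounds the cost of the $j$-th summand by $2^j+2^j\le2^r$. Since $K$ is symmetric, transposing (2) gives the same bound for $Z_{rs}^{\mathsf T}$. ∎

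**Lemma A.3.** *If all $Z_{rs}$ and $Z_{rs}^{\mathsf T}$ have cost $T$ from time $t_0$, then $c^{t_0+2Tt}$ refines $a^t$.*

*Proof.* The case $t=0$ is clear. Suppose $c^n$ refines $a^t$, with $n\ge t_0$. Let $f,g\in F_n$ be indicators of $a^t$-classes of ranks $r<s$. The multiplicities in the four multisets of Definition 4.1 are the values of
$$Z_{rs}^{\mathsf T}f,\qquad Z_{rs}g,\qquad Z_{rs}^{\mathsf T}(f\cdot Z_{rs}g)-g\cdot Z_{rs}^{\mathsf T}f,\qquad Z_{rs}(g\cdot Z_{rs}^{\mathsf T}f)-f\cdot Z_{rs}g,$$
where the dot is the pointwise product. All four lie in $F_{n+2T}$, so $c^{n+2T}$ refines $a^{t+1}$. ∎

***Proof of Theorems 4.3 and 4.4.*** The argument uses only the ranked poset, so by duality we need treat only the lower tests.

For the counted test, $w\in F_0$. Lemmas A.2 and A.3 apply with $t_0=0$ and $T=2^{d-1}$.

For the simple test, the weights must first be learned. Let $w_j$ be the restriction of $w$ to rank $j$. We claim that $w_0,\dots,w_r\in F_{2^r-1}$. This holds for $r=0$, because $w=1$ on rank $0$. On rank $r+1$ we have
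$$w=1-\sum_{j\le r}Z_{j,r+1}^{\mathsf T}w_j,$$
so Lemma A.2 gives $w_{r+1}\in F_{2^r-1+2^r}$. This proves the claim. The two lemmas now apply with $t_0=2^{d-1}-1$ and $T=2^{d-1}$. So far (1) was used only for different ranks, which gives the weakly $\cap$-closed case.

Conversely, assume (1) for all pairs. Let $F$ be the space of functions constant on the stable classes of the full test. It is invariant under all $Z_{rs}$ and $Z_{rs}^{\mathsf T}$. It contains $w$, by the recursion above in the simple case. Thus $F$ is invariant under $K=Z^{\mathsf T}WZ$ and contains its diagonal $Z^{\mathsf T}w$. The stable full coloring is therefore stable for the bridge-free test and refines every $c^t$. ∎

***Proof of Corollary 4.6.*** If $\sigma\subsetneq\tau$, every cell meeting $\sigma$ meets $\tau$, and a vertex of $\tau\setminus\sigma$ meets only $\tau$. So $\sigma$ has smaller degree than $\tau$ in the intersection graph. The neighbors of a vertex are the cells properly containing it. Hence the vertices are exactly the cells with no neighbor of smaller degree. Round two recognizes them, and round three determines $|\sigma|$.

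Apply Theorem 4.4 with $|\sigma|-1$ as the rank function. It shows that the stable 1-WL color of a cell determines the colors of its proper faces. By induction on $|\sigma|$, it determines the length of a longest chain ending in $\sigma$, which is the original rank. Adding ranks to the initial colors thus leaves the stable partition unchanged. Theorem 4.4 finishes the proof. ∎

***Proof of Proposition 4.7.*** On rank $j$ the weight $w$ is a constant $\omega_j=\pm1$, so we may take $t_0=0$. In a simplicial complex,
$$Z_{ij}Z_{js}=\binom{s-i}{j-i}Z_{is}\qquad(i\le j\le s).\tag{3}$$
Fix $r<s$ and put $E_i=Z_{ir}^{\mathsf T}Z_{is}$, so that $E_r=Z_{rs}$. By (1) and (3),
$$K_{rs}=\sum_{i\le r}\omega_iE_i,\qquad K_{rj}Z_{js}=\sum_{i\le j}\omega_i\binom{s-i}{j-i}E_i\quad(j<r).$$
This system is triangular with nonzero diagonal. So $Z_{rs}$ is a linear combination of $K_{rs}$ and the products $K_{rj}Z_{js}$ with $j<r$. By induction, $Z_{rs}$ and its transpose have cost $r+1\le d$. Lemma A.3 gives the round bound.

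By (3), each $Z_{rs}$ is also a multiple of a product of rank-adjacent blocks. The formulas in Lemma A.3 then show that the stable CCWL coloring is stable for the full test. The two stable partitions coincide. ∎

### A.3. Vanishing Möbius Weights

***Proof of Theorem 4.5.*** The value $m_\downarrow(\sigma)$ depends only on the closed cell of $\sigma$. A non-maximal cell in $\mathcal Y_\downarrow$ is a proper face of a cell occurring in $\mathcal Y$, so it has the weight of a non-maximal cell of $\mathcal Y$. Sufficiency therefore follows from Theorem 4.4, and dually for the upper test.

For necessity, let $Y\in\mathcal Y$ have cells $Q<P$ with $m_\downarrow(Q)=0$.

*The complex.* For $y\in Y$ put $N(y)=\{u\in Y:u\not\ge y\}$. If $y\le y'$, then $N(y)\subseteq N(y')$. Let $\tilde Y$ consist of the pairs $(y,x)$ with $x\in\mathbb F_2^{N(y)}$, ranked by $\operatorname{rk}y$. Order them by
$$(y,x)\le(y',x')\iff y\le y'\text{ and }x=x'|_{N(y)}.$$
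The closed cell of $(y,x)$ is isomorphic to that of $y$.

Suppose $(y,x)$ and $(y',x')$ have a common lower bound. Let $A$ be the nonempty set of $\eta\le y,y'$ such that $x$ and $x'$ agree on $N(\eta)$. Its join $\rho$ satisfies $\rho\le y,y'$ and $N(\rho)=\bigcup_{\eta\in A}N(\eta)$. Hence $\rho\in A$, and $\tilde Y$ has meets. By Lemma A.1, it is a $\cap$-closed complex in $\mathcal Y_\downarrow$.

*The labels.* For $y\ge Q$ define the bit
$$p(y,x)=\sum_{u\in N(Q)}x_u .$$
In $X$, label $(y,x)$ by $y$, together with $p(y,x)$ when $y\ge Q$. Obtain $X'$ by flipping the bit on the cells over $Q$ only.

Since $m_\downarrow(Q)=0$, the cell $Q$ is not minimal, so $N(Q)\neq\emptyset$. The bit is therefore balanced, and $X$ and $X'$ have equal label histograms.

A cell over $P$ has exactly one face over $Q$. Their bits agree in $X$ and differ in $X'$. So the full test distinguishes the two complexes in one round.

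*The simple lower test fails.* Let $\sigma=(y,x)$ and $y'\in Y$. For $\eta\le y'$ put $e(\eta)=m_\downarrow(\eta)\,2^{|N(y')|-|N(\eta)|}$. By (1),
$$\sum_{\tau\text{ over }y'}K(\sigma,\tau)=\sum_{\eta\le y,y'}e(\eta).\tag{4}$$

Now let $y'\ge Q$, and weight each $\tau$ by $(-1)^{p(\tau)}$. If $\eta\not\ge Q$, then $\eta\in N(Q)\setminus N(\eta)$. Flipping the coordinate $\eta$ of $\tau$ changes its bit and preserves its face over $\eta$, so the term of $\eta$ cancels. If $\eta\ge Q$, every contributing $\tau$ has the bit of $\sigma$. Hence
$$\sum_{\tau\text{ over }y'}(-1)^{p(\tau)}K(\sigma,\tau)=
\begin{cases}(-1)^{p(\sigma)}\displaystyle\sum_{Q\le\eta\le y,y'}e(\eta),&y\ge Q,\\[2pt]0,&\text{otherwise.}\end{cases}\tag{5}$$

If $y=Q$ or $y'=Q$, the right side is zero, because $e(Q)=0$. So (5) also holds for the bits of $X'$.

Equations (4) and (5) give the number of cells of each label that meet $\sigma$, counting $\sigma$ once. This number depends only on the label of $\sigma$ and is the same in both complexes. The labelling of $X\sqcup X'$ is thus stable, and the simple lower test does not distinguish them.

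*The upper test.* Apply the construction to the dual of $Y$ and reverse the result. This gives a poset with meets and with the stars of $Y$, together with two labellings that the full test separates and the simple upper test does not. Its minimal elements lie over the vertices of $Y$.

It remains to check the last hypothesis of Lemma A.1. Let $\tilde\rho<\tilde\sigma$ lie over $\rho<\sigma$. The coordinate $\sigma$ is present over $\rho$ and absent over $\sigma$, so $\tilde\sigma$ has a second face $\tilde\rho'$ over $\rho$. A minimal element lies below at most one cell over $\rho$. Any minimal element below $\tilde\rho'$ therefore belongs to $V(\tilde\sigma)\setminus V(\tilde\rho)$. ∎

## B. Proofs for Section 6

### B.1. Same-Rank Rules

***Proof of Proposition 6.1.*** The cells of the octahedral sphere are the pairs $(S,x)$ with $\emptyset\ne S\subseteq\{1,2,3\}$ and $x\in\mathbb F_2^S$, ordered by restriction. In $X$, label each cell by $S$, and give each edge the extra bit $\sum_{i\in S}x_i$. In $X'$, flip the bits of the edges with $S=\{1,2\}$. The label histograms agree.

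The bits around a triangle have even sum in $X$ and odd sum in $X'$, so CCWL distinguishes them. In both complexes:

- A vertex lies in one edge of each bit for each edge type $S$ containing its index. The type determines the label of the other endpoint.
- The upper neighbors of an edge are one edge of each bit for each of the other two types.
- The lower neighbors of an edge are those four, together with two edges of its own type and the opposite bit.
- All triangles have the same label, three lower neighbors and no upper neighbors.

So the labelling of $X\sqcup X'$ is stable for upper adjacency with bridge colors, and for both adjacencies without them. Duality gives two labelled cube surfaces on which lower adjacency with bridge colors fails. ∎

### B.2. The Depth Lower Bound

***Proof of Theorem 6.2.*** We arrange cancellations that force a single bit to travel along long paths.

*Step 1: the paths.* Form a graph $H$ from nodes $b_0,\dots,b_t$ of rank $d$ by joining each $b_{i-1}$ to $b_i$ with two paths of length $2^d$. The $j$-th inner node of a path has as its rank the exponent of $2$ in $j$. All edges have sign $+$, except that the last edge of the second path in each pair has sign $-$. Let $S$ be the signed adjacency matrix, and let $H_q$ be the subgraph on the nodes of rank less than $q$.

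*Step 2: a signed diagram.* We build a signed multigraph $\Gamma$ on the same nodes, whose edges join different ranks. Let $z(e,b)$ be the signed count of rank-increasing paths from $e$ to $b$ in $\Gamma$, with $z(b,b)=1$. Let $k_b$ be the number of edges descending from $b$. Put $w(b)=1$ for the counted test and $w(b)=1-k_b$ for the simple test, and set
$$\kappa=z^{\mathsf T}\operatorname{diag}(w)\,z .$$
We will ensure that $k_b\ge2$ for nodes of positive rank, and that
$$\text{for }a\ne b,\qquad \kappa(a,b)\ne0\iff a,b\text{ are adjacent in }H.\tag{6}$$

We proceed by rank and treat the interiors of all paths identically. On rank $0$ there are no edges and $\kappa$ is the identity. Suppose $\Gamma$ is built on $H_q$, satisfies these conditions there, and has no edge between different components of $H_q$. The current matrix $\kappa$ is block diagonal along these components. It is invertible, because $z$ is unitriangular and $w$ has no zero.

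For each $b$ of rank $q$, define a vector on $H_q$ by
$$u_b=\lambda_q\,\kappa^{-1}S(\cdot,b),$$
where the positive integer $\lambda_q$ clears all denominators. Join $b$ to each $a\in H_q$ by $|u_b(a)|$ edges with the sign of $u_b(a)$. To ensure $k_b\ge 2$, also add two edges of opposite signs from $b$ to one of its neighbors in $H$, which has rank $0$. On $H_q$ we then have
$$z(\cdot,b)=zu_b,\qquad \kappa(\cdot,b)=\kappa u_b=\lambda_qS(\cdot,b).$$
This gives (6) for pairs of different ranks. Moreover, $u_b$ and $zu_b$ are supported on the components of $H_q$ adjacent to $b$.

If $q<d$, any two nodes of rank $q$ are separated by nodes of higher rank. Their supports are disjoint, so their entry of $\kappa$ is zero. If $q=d$, only consecutive nodes $b_{i-1},b_i$ have overlapping supports. On the two paths between them, the columns $z(\cdot,b_{i-1})$ are equal and the columns $z(\cdot,b_i)$ are opposite. The two contributions cancel, which proves (6).

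*Step 3: a surviving incidence.* Let $b$ be an endpoint of one of the paths, and let $\delta$ be its middle node, of rank $d-1$. We claim that $z(\delta,b)\ne0$.

No inner node has higher rank than $\delta$, so $z(\delta,b)=u_b(\delta)$. On the interior of the path, $\kappa$ is tridiagonal with nonzero off-diagonal entries. There $\kappa u_b$ is nonzero only at the node next to $b$.

Suppose $u_b(\delta)=0$. The part of the interior beyond $\delta$ is empty or a component of $H_{d-1}$, whose block of $\kappa$ is invertible. So $u_b$ vanishes on that part. The tridiagonal equations then force $u_b$ to vanish, one node at a time, from $\delta$ towards $b$. This contradicts the equation at the node next to $b$.

*Step 4: the complex.* Take the double cover of $\Gamma$ with nodes $(a,\epsilon)$, where $\epsilon=\pm1$ and an edge $ab$ of sign $\theta$ joins $(a,\epsilon)$ to $(b,\theta\epsilon)$. Then take a finite cover of this graph with girth greater than $4d$. Such covers exist because free groups are residually finite. Order its nodes by rank-increasing paths.

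These paths have length at most $d$, so they are determined by their endpoints. Each closed cell is therefore a tree. Its leaves have rank $0$, and each of its other nodes has at least two children.

Two different maximal common lower bounds of $\sigma$ and $\tau$ would give two different paths of length at most $2d$ between them. The girth excludes this, so the poset has meets. By Lemma A.1 it is a $\cap$-closed complex. Summing Definition 3.3 over the subtrees of the children gives $m_\downarrow=1-k_a\ne0$ on the cells over $a$. Thus $w$ is the weight in (1).

Label each cell by its node of $H$. Add the sign $\epsilon$ to the label only over $b_0$.

*Step 5: the lower test is slow.* Let $\sigma$ lie over $(a,\epsilon)$. By (1) and unique path lifting, both $K(\sigma,\sigma)$ and $\sum_{\tau\text{ over }b}K(\sigma,\tau)$ depend on $\sigma$ only through $a$. In the same way,
$$\sum_{\tau\text{ over }b}\operatorname{sign}(\tau)\,K(\sigma,\tau)=\epsilon\,\kappa(a,b).$$
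Hence $c^n(\sigma)$ depends only on $(a,\epsilon)$.

We claim that it does not depend on $\epsilon$ when $\operatorname{dist}_H(a,b_0)>n$. This holds for $n=0$. Suppose the distance exceeds $n+1$. If $b$ equals $a$ or is adjacent to it, all cells over $b$ share one color in round $n$. For every other $b$, (6) shows that the two signs over $b$ contribute equally to the multiset of $\sigma$. This proves the claim.

Since $\operatorname{dist}_H(b_t,b_0)=2^dt$, the cells over $(b_t,+)$ and $(b_t,-)$ are not separated before round $2^dt$.

*Step 6: CCWL is fast.* Suppose that after $i-1$ rounds the CCWL color determines the sign over $b_{i-1}$, as it does for $i=1$. Let $\delta$ be the middle node of the first path from $b_{i-1}$ to $b_i$.

A cell over $(b_i,\epsilon)$ receives lower-adjacency messages from cells over $b_{i-1}$ through bridges labelled $\delta$. The signs of their senders sum to
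$$\epsilon\,z(\delta,b_i)\,z(\delta,b_{i-1}),$$
which is a nonzero multiple of $\epsilon$ by Step 3. So round $i$ determines $\epsilon$. By induction, CCWL separates the two signs over $b_t$ by round $t$. ∎
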